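# Samples Built from a Short Query Log Compete with Small Synopses on Most SUM and COUNT Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A precomputed sample is tuned on past queries and judged on future ones. We give a polynomial-time rule that turns $K$ logged SUM or COUNT queries into an unbiased sample of $O(K)$ records. We compare it with synopses that store $k$ bits and $k$ real coefficients, are decoded linearly in the coefficients, and guarantee an accuracy for each query on every sub-table.

Suppose queries are drawn independently from a distribution that the synopsis may know and we do not. Except with probability $O(k/K)$, our mean absolute error on the next query is within a constant factor of the synopsis's guarantee for that query. For an arbitrary fixed sequence, a sample rebuilt from the last $K$ queries does the same on all but $O(k\log(1/\varepsilon))$ of any $K$ consecutive queries, if relative errors of order $\varepsilon$ are tolerated. Both bounds are optimal and independent of the table size. For a known workload, we also determine the least worst-case mean squared error of unbiased synopses, up to constant factors in error and size, and attain it with a sample.

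## 1 INTRODUCTION

Decision support systems often answer aggregation queries from a small precomputed sample. No sample serves all queries well, so the sample is tuned to a workload. Chaudhuri, Das and Narasayya [7] posed this tuning as an optimization problem, with the requirement that the sample remain accurate on queries that were never logged. They modeled such queries by randomly perturbing the logged ones, and optimized a stratified sample for the model. They also called for a theoretical comparison of samples with histograms and wavelets.

This program raises three questions. First, how many logged queries are needed if we have no model of how future queries relate to past ones? Second, how much is lost against a different kind of synopsis whose designer knows the true workload? Third, what is the optimal error when samples need not be stratified? The following example shows that neither fitting the log nor ignoring it is enough.

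**Example 1.** A table has one record for each setting of $d$ binary attributes. A query picks a random attribute and counts the records in which it equals 1. Take one record with all attributes 0 and one with exactly the logged attributes 1, and give each the weight $2^{d-1}$. This sample is exact on the log and returns zero on every other query, so it fails when $d$ is much larger than the log. A uniform sample of $K$ records has relative error about $1/\sqrt K$ on every query. That is poor when $d\ll K\ll 2^d$, because $d$ counters then answer the whole workload exactly.

In this paper we answer the three questions for SUM and COUNT. Our benchmark is the class of size-$k$ synopses of Section 3.2, which must meet their guarantees on every sub-table. We prove the following.

* **Unknown workloads (Theorem 2).** From $K$ independently drawn queries we build a sample of $O(K)$ records. For every synopsis fixed before the log is drawn, our mean absolute error on a fresh query is within a constant factor of its guarantee, except with probability $O(k/K)$. The rule is given no query class, error target or value of $k$.
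* **Drifting workloads (Theorem 3).** Applied to a sliding window over an arbitrary fixed sequence, the same rule has $O(k\log(1/\varepsilon))$ exceptions per window, if errors of order $\varepsilon$ times the query's sum of absolute values are tolerated. Here the synopsis may be chosen with hindsight for each window.
* **Known workloads (Theorem 1).** Up to constant factors in error and size, the optimal mean squared error of unbiased synopses is determined by how well a low-dimensional subspace fits the records. A sample attains it.

The exception rates in the first two results are optimal. Our constants are large, and we report no experiments.

Section 2 discusses related work, and Section 3 defines the framework. Section 4 develops two tools, which Section 5 applies to known workloads. Section 6 solves the main problem, and Section 7 extends the solution. Section 8 gives the matching lower bounds.

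## 2 RELATED WORK

Congressional samples [1], the algorithm STRAT of [7], BlinkDB [2] and CVOPT [17] choose strata or allocations for a given workload. Where they are optimal, it is within a family of stratified designs. ICICLES [11] refreshes a sample as queries arrive, without a competitive guarantee. Szegedy and Thorup [20] study optimal variance averaged over all subsets of a given size, and structure-aware sampling [8] exploits particular families of ranges.

The closest work on generalizing from a log is by Lang, Liberty and Shmakov [13]. They learn inclusion probabilities by regularized empirical risk minimization and prove a generalization bound. Their records are sampled independently, and so are those of their benchmark. Independent sampling cannot match the $d$ counters of Example 1. Shen, Panigrahi and Roy [19] bound the regret of predicting the answers to a sequence of linear queries. They do not construct a sample.

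Samples and general synopses have been related before when the query family is given in advance. Wei and Yi [22] derive space lower bounds for range counting from discrepancy. Brakensiek and Guruswami [6] characterize, up to polylogarithmic factors at constant accuracy, the size of a sample that preserves all queries of a family at once. Our main algorithm sees only $K$ members of the family and does not know the accuracy it must match. Theorem 1 is similar in spirit to the optimality of Gaussian noise among unbiased private mechanisms [18].

Several of our tools are borrowed. Balanced sampling by a random walk is due to Deville and Tillé [10]. Lemma 1 is a form of Bansal's rounding theorem [4]; see [21] for sharp covariance bounds of this type. Lemma 2 uses the Gaussian rounding behind the $\pi/2$ theorem [16]. We allocate records by Lewis weights [15,9], and we pass from a log to a fresh query by the leave-one-out argument of [12]. Lewis weights are known to decrease when records are added [9]. We need, and prove, that they increase when queries are added. The main new steps are Lemmas 5 and 6, which show that a single distance controls both our error and the error of every small synopsis.

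## 3 FRAMEWORK

### 3.1 Preliminaries

The table has $n$ records. A *query* is a vector $q\in\mathbb R^n$, where $q_i$ is the contribution of record $i$. For COUNT this is 0 or 1. For SUM it is 0 or the aggregated value, which may be negative. The answer is $q\cdot\mathbf 1$. A *workload* is a discrete probability distribution on queries. As in [7], logged queries may be evaluated offline, so their vectors are available.

A *sample* is a random vector $w\in\mathbb R^n$ of scale factors. Its records are its nonzero entries, and its estimate is $q\cdot w$. It is *unbiased* if $\mathbb Ew=\mathbf 1$.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the sum of absolute values, and $P_L$ for orthogonal projection onto $L$. For a vector $p\ge0$ we put $\|q\|_p^2=\sum_i q_i^2/p_i$, with $0/0=0$. Running times count arithmetic operations.

### 3.2 Synopses

A synopsis designed for one table could have all the answers built into its decoder. To exclude this, we require it to work on every *sub-table* $x\in\{0,1\}^n$, where the answer is $q\cdot x$.

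A *synopsis of size $k\ge1$* has a random seed, which is not charged to its size. Its encoder maps $x$ and the seed, in any way, to $k$ bits and $k$ real coefficients. Its estimate of $q\cdot x$ is an affine function of the coefficients. This function may depend arbitrarily on $q$, the bits and the seed. Both encoder and decoder may know the full table and the workload.

Every $k$-bit data structure is such a synopsis. Bucket totals, wavelet coefficients and scale factors can be stored as coefficients with unlimited precision. Positions chosen after seeing $x$ are charged as bits. In particular, an arbitrary sample of $k$ records chosen after seeing $x$ has size $O(k\log n)$.

### 3.3 Error Metrics

The error of a sample on $q$ is
$$\mathrm{err}(q)=\mathbb E\,|q\cdot w-q\cdot\mathbf 1|,$$
where the expectation is over the sampler's coins only.

A synopsis has *accuracy* $\Delta$ if, for each $q$ and $x$, its estimate is within $\Delta(q)\in[0,\infty]$ of $q\cdot x$ with probability at least $2/3$. For example, a guarantee of relative error $\varepsilon$ on a nonnegative query gives $\Delta(q)=\varepsilon\,q\cdot\mathbf 1$.

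A synopsis is *unbiased* if its estimate always has mean $q\cdot x$. We then write $s(q)^2$ for the maximum over $x$ of its variance.

Stratified sampling fits this framework without loss. Suppose $k_h\ge1$ records are drawn with replacement from a stratum $R_h$ of $n_h$ records, where $\sum k_h=k$. Let $\bar q_h$ be the mean of $q$ on $R_h$. Let the seed make the draws, and store the drawn bits $x_i$ and the stratum counts of $x$. The estimate
$$\sum_h\Big(\bar q_h\sum_{i\in R_h}x_i+\frac{n_h}{k_h}\sum_{i\text{ drawn from }R_h}(q_i-\bar q_h)x_i\Big)$$
is unbiased. Its variance is at most $\sum_h(n_h/k_h)\sum_{i\in R_h}(q_i-\bar q_h)^2$, which is the variance of the stratified sample on the full table. Our comparisons therefore apply to every stratification and allocation.

## 4 BALANCED SAMPLES AND HARD SUB-TABLES

### 4.1 Balanced Samples

Our samples answer a chosen subspace of queries exactly, and behave like independent samples on the rest.

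**Lemma 1:** Let $p\in\mathbb R^n$ be positive and let $F\subseteq\mathbb R^n$ be a subspace of dimension $r$. There is an unbiased sample $w\ge0$ with at most $\sum p_i+4(r+1)$ records that is exact on $F$ and satisfies
$$\mathrm{Var}(q\cdot w)\le3\|q\|_p^2\quad\text{for all }q.$$
If $\min p_i\ge1/n$, it can be drawn in time $n\cdot\mathrm{poly}(r,\log n)$.

**Proof:** We use the following result of Bansal and Garg [5], stated as Theorem 2.5 in [4]. For every subspace of $\mathbb R^m$ of dimension at most $m/4$, there is a nonzero $\Sigma\succeq0$ that vanishes on it and satisfies $\Sigma\preceq2\,\mathrm{diag}(\Sigma)$.

Put $\pi_i=\min(1,p_i)$ and start a walk at $X=\pi$. The walk preserves $\sum X_i$, and $\sum v_iX_i/\pi_i$ for all $v\in F$. While at least $4(r+1)$ coordinates are fractional, choose exactly that many and find $\Sigma$ on them for these constraints.

Write $\Sigma=\sum_l z_lz_l^T$ with $z_l\neq0$. Let $\alpha_l,\beta_l>0$ be the largest numbers with $X+\alpha_lz_l$ and $X-\beta_lz_l$ in $[0,1]^n$. Pick $l$ with probability proportional to $1/(\alpha_l\beta_l)$. Move to the first of these points with probability $\beta_l/(\alpha_l+\beta_l)$, and otherwise to the second.

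Each step makes a coordinate integral, has mean zero, and has covariance proportional to $\Sigma$. Covariances of martingale steps add, so the final point satisfies $\mathrm{Cov}(X)\preceq2\,\mathrm{diag}(\mathrm{Var}\,X_i)$. Also $\mathrm{Var}\,X_i\le\pi_i(1-\pi_i)$. At most $\sum p_i$ coordinates equal 1, so $w_i=X_i/\pi_i$ has all the required properties, with constant 2.

There are at most $n$ steps, each a semidefinite program of order $O(r+1)$. Solving these only to $\Sigma\preceq2\,\mathrm{diag}(\Sigma)+n^{-2}(\mathrm{tr}\,\Sigma)I$ adds at most $I/n$ to the covariance bound on the initially fractional coordinates. The constant 3 absorbs this. ■

### 4.2 Hard Sub-Tables

Our lower bounds use a random sub-table whose answers are strongly correlated with a Gaussian vector.

**Lemma 2:** Let $a_1,\dots,a_n\in\mathbb R^m$ satisfy $S:=\sum_{a_i\ne0}a_ia_i^T/\|a_i\|\preceq\mu I$. Let $g$ be a standard Gaussian vector. Set $x_i=1$ if $a_i\cdot g\ge0$ and $x_i=0$ otherwise, and let $f=\sum_i(2x_i-1)a_i$. Then
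$$\mathbb E\,fg^T=\sqrt{2/\pi}\,S,\qquad \mathbb E\,ff^T\preceq\mu S.$$

**Proof:** Discard the zero vectors. Put $b_i=a_i/\|a_i\|$ and $\sigma_i=2x_i-1$. The first claim follows from $\mathbb E\,\sigma_ig=\sqrt{2/\pi}\,b_i$.

Let $\Gamma_{ij}=b_i\cdot b_j$ and $D=\mathrm{diag}(\|a_i\|)$. The matrices $D^{1/2}\Gamma D^{1/2}$ and $S$ have the same nonzero eigenvalues, so $\Gamma\preceq\mu D^{-1}$. Entrywise multiplication by $\Gamma$ preserves the semidefinite order and fixes diagonal matrices. Hence every positive entrywise power of $\Gamma$ is at most $\mu D^{-1}$.

Now $\mathbb E\,\sigma_i\sigma_j=(2/\pi)\arcsin\Gamma_{ij}$, and the Taylor coefficients of $(2/\pi)\arcsin$ are nonnegative with sum 1. Thus $\mathbb E\,\sigma\sigma^T\preceq\mu D^{-1}$, which gives the second claim. ■

A small synopsis cannot reproduce this correlation.

**Lemma 3:** If $\mathcal L$ is a finite family of subspaces of dimension at most $l$, then
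$$\mathbb E\max_{L\in\mathcal L}\|P_Lg\|^2\le4\ln|\mathcal L|+2l.$$
Consequently, suppose $x$ is a function of $g$, and $\hat f$ is a fixed affine function of the estimates of a size-$k$ synopsis on $x$. Then
$$(\mathbb E\,\hat f\cdot g)^2\le7k\;\mathbb E\|\hat f\|^2.\tag{1}$$

**Proof:** We have $\mathbb E\exp(\|P_Lg\|^2/4)\le2^{l/2}$. Summing over $L$ and applying Jensen's inequality gives the first claim. For a fixed seed, $\hat f$ lies in one of $2^k$ subspaces of dimension at most $k+1$, so $|\hat f\cdot g|\le\|\hat f\|\max_L\|P_Lg\|$. Apply Cauchy–Schwarz and $4k\ln2+2(k+1)\le7k$. ■

## 5 THE SPECIAL CASE OF A KNOWN WORKLOAD

### 5.1 Problem Formulation

> ***Problem:* KNOWN**
> ***Input:*** Queries $q^1,\dots,q^m$ with probabilities $\omega_1,\dots,\omega_m$, and $K$
> ***Output:*** An unbiased sample of $O(K)$ records with small $\mathrm{MSE}=\sum_j\omega_j\,\mathrm{Var}(q^j\cdot w)$

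Dividing each query by its answer gives the relative error objective of [7]. Our benchmark $\mathrm{OPT}_k$ is the infimum, over unbiased synopses of size $k$, of the largest MSE on any sub-table.

Describe record $i$ by the vector $a_i=(\sqrt{\omega_j}\,q^j_i)_{j\le m}$, and define
$$\tau_K=\min_{\dim V\le K}\ \sum_i\mathrm{dist}(a_i,V),$$
where $V$ ranges over linear subspaces of $\mathbb R^m$.

### 5.2 Solution for KNOWN

**Theorem 1:** For every table and finite workload,
$$\frac{\tau_{22k}^2}{90k}\le\mathrm{OPT}_k\le\frac{\tau_k^2}{k}.$$
In polynomial time we can draw an unbiased sample of at most $10K+4$ records with $\mathrm{MSE}\le27\tau_K^2/K$. For every $k\le K/22$, this is $O(k/K)\cdot\mathrm{OPT}_k$.

**Proof:** *Upper bound.* Let $V$ attain $\tau_k$, and put $r_i=a_i-P_Va_i$. Store $\sum x_iP_Va_i$ in $k$ coefficients. If $\tau_k>0$, also draw $k$ records independently with probabilities $\|r_i\|/\tau_k$, and store their bits. For each draw, add $\tau_kx_ir_i/(k\|r_i\|)$ to the stored vector. The result is an unbiased estimate of $\sum x_ia_i$ with total variance at most $\tau_k^2/k$.

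*The sample.* If the $a_i$ span at most $2K$ dimensions, let $V$ be their span. Otherwise use the convex relaxation of [14]: minimize $\sum\|(I-\Pi)a_i\|$, within a factor $3/2$, subject to $0\preceq\Pi\preceq I$ and $\mathrm{tr}\,\Pi\le K$. Let $V$ be spanned by the eigenvectors of $\Pi$ with eigenvalue above $1/2$, so that $\mathrm{dist}(a_i,V)\le2\|(I-\Pi)a_i\|$.

In both cases $\dim V\le2K$, and the residuals $r_i=a_i-P_Va_i$ have total length $\rho\le3\tau_K$. Apply Lemma 1 with
$$p_i=K\|r_i\|/\rho+K/n,\qquad F=\{(v\cdot a_i)_{i\le n}:v\in V\}.$$
The error vector is $\sum(w_i-1)r_i$. Applying the variance bound to each of its coordinates gives $\mathrm{MSE}\le3\sum\|r_i\|^2/p_i\le3\rho^2/K$.

*Lower bound.* Put $K=22k$ and $\mu=\tau_K/K$, and assume $\mu>0$. Minimize
$$\sum_i\sqrt{a_i^TYa_i}-\frac\mu2\ln\det Y\qquad\text{over }0\prec Y\preceq I.$$
A minimizer exists because the objective diverges as $Y$ becomes singular. Let $H=Y^{1/2}$. Let $S$ be the matrix of Lemma 2 for the vectors $Ha_i$, and let $T=\mathrm{tr}\,S=\sum\|Ha_i\|$.

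The derivative of the objective in the direction $Huu^TH$ is $(u^TSu-\mu\|u\|^2)/2$. A small negative step is always feasible, so $S\preceq\mu I$. Let $V$ be the range of $I-Y$. For $u\in V$ a small positive step is also feasible, so $u^TSu=\mu\|u\|^2$ on $V$.

We claim that $T\ge K\mu$. If $\dim V\ge K$, this follows by taking the trace on $V$. Otherwise, $H$ preserves $V$ and is the identity on $V^\perp$, so $T\ge\sum\mathrm{dist}(a_i,V)\ge\tau_K=K\mu$.

Draw $x$ and $f$ from Lemma 2 for the vectors $Ha_i$. An unbiased synopsis with worst-case MSE $M$ gives an estimate $\hat a$ of $\sum x_ia_i$. Put $\hat f=H(2\hat a-\sum a_i)$. Then $\mathbb E[\hat f\mid g]=f$ and $\mathbb E\|\hat f\|^2\le\mu T+4M$. By (1),
$$\frac2\pi T^2\le7k(\mu T+4M)\le\frac7{22}T^2+28kM.$$
Hence $M\ge T^2/(90k)\ge\tau_K^2/(90k)$. ■

This solution needs the entire workload. If it is given a log of $K$ queries instead, then $\tau_K=0$, and the objective says nothing about how to allocate records.

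## 6 SOLUTION FOR AN UNKNOWN WORKLOAD

### 6.1 Problem Formulation

> ***Problem:* UNSEEN**
> ***Input:*** Queries $q^1,\dots,q^K$ drawn independently from an unknown workload
> ***Output:*** An unbiased sample of $O(K)$ records with small error on a fresh query $q^0$

We first choose an allocation that changes little when one query is added. We then bound our error on a new query by its distance from the log. Finally, we show that a small synopsis can be much more accurate than this distance on only a few queries.

### 6.2 Allocation

Let $F\subseteq\mathbb R^n$ be a subspace. Its *$\ell_1$ Lewis weights* $\lambda=\lambda(F)$ are zero on records where all of $F$ vanishes. On the other records they are the unique positive numbers satisfying
$$\lambda_i=\max_{0\ne v\in F}\frac{v_i^2/\lambda_i}{\|v\|_\lambda^2}.\tag{2}$$
They always exist. They can be approximated within any fixed factor greater than 1 by $O(\log\log n)$ leverage score computations [15; 9, Section 3].

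Let $r=\dim F$. Choose a basis of $F$ that is orthonormal for $\|\cdot\|_\lambda$, and let $a_i\in\mathbb R^r$ list the $i$th entries of the basis vectors. Then (2) and orthonormality give
$$\|a_i\|=\lambda_i,\qquad\sum_{a_i\neq0}\frac{a_ia_i^T}{\|a_i\|}=I,\qquad\sum_i\lambda_i=r.\tag{3}$$
Each $v\in F$ has the form $v_i=c\cdot a_i$ with $\|c\|=\|v\|_\lambda$. Thus $|v_i|\le\lambda_i\|v\|_\lambda$, which implies
$$\|v\|_\lambda\le\|v\|_1.\tag{4}$$

**Lemma 4:** If $F'\subseteq F$, then $\lambda(F')\le\lambda(F)$ in every coordinate.

**Proof:** Write $\lambda'$ and $\lambda$ for the two vectors, and suppose $B=\{i:\lambda_i'>\lambda_i\}$ is nonempty. Consider only records with $\lambda_i'>0$, and let $u_i$ be the rows of a basis matrix of $F'$. Put
$$X=\sum_{i\in B}u_iu_i^T/\lambda_i,\qquad Y=\sum_{i\notin B}u_iu_i^T/\lambda_i,$$
and define $X',Y'$ in the same way from $\lambda'$. Then $X'\preceq X$ and $Y'\succeq Y$. The function
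$$h(X,Y)=\mathrm{tr}\,X(X+Y)^{-1}=\dim F'-\mathrm{tr}\,Y(X+Y)^{-1}$$
is nonincreasing in $Y$ by its first form, and nondecreasing in $X$ by its second. Therefore
$$\sum_{i\in B}\lambda_i'=h(X',Y')\le h(X,Y')\le h(X,Y)=\sum_{i\in B}\max_{0\ne v\in F'}\frac{v_i^2/\lambda_i}{\|v\|_\lambda^2}\le\sum_{i\in B}\lambda_i.$$
This contradicts the definition of $B$. ■

A new query therefore takes weight from no record, and by (3) it adds at most one unit of weight in total.

### 6.3 The Error on an Unseen Query

Write $F+q$ for the span of $F$ and $q$. We define the *novelty* of $q$ with respect to $F$ as
$$d(q\mid F)=\min_{v\in F}\|q-v\|_{\lambda(F+q)}.$$
By Lemma 4, novelty does not increase when $F$ grows. The weights in this definition depend on $q$, which the sampler has not seen. The next lemma shows that this costs only a constant factor.

**Lemma 5:** Let $w$ be drawn by Lemma 1, with $p\ge\lambda(F)$ and a subspace containing $F$. Then $\mathrm{err}(q)\le6\,d(q\mid F)$ for every $q$.

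**Proof:** Let $\lambda'=\lambda(F)$ and $\lambda=\lambda(F+q)$. Let $z=q-v$ attain $d=d(q\mid F)$. Since $w$ is exact on $v$, we have $\mathrm{err}(q)=\mathrm{err}(z)$. Put $B=\{i:\lambda_i'<\lambda_i/2\}$. By Lemma 4,
$$\sum_{i\in B}\lambda_i\le2\sum_i(\lambda_i-\lambda_i')\le2.$$
Outside $B$ we have $p_i\ge\lambda_i/2$, so that part of $z$ is estimated with variance at most $6d^2$. On $B$ we use $\mathbb E|w_i-1|\le2$. That part contributes at most
$$2\sum_{i\in B}|z_i|\le2\|z\|_\lambda\Big(\sum_{i\in B}\lambda_i\Big)^{1/2}\le2\sqrt2\,d.$$
The total is at most $(\sqrt6+2\sqrt2)d\le6d$. ■

### 6.4 The Error of a Synopsis

**Lemma 6:** There is an absolute constant $C_0$ with the following property. Take any finite list of queries $q^j$, and let $d_j$ be the novelty of $q^j$ with respect to the span of the others.

(a) For a size-$k$ synopsis with accuracy $\Delta$, at most $C_0k$ indices have $d_j>400\,\Delta(q^j)$.

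(b) For an unbiased size-$k$ synopsis and any $\theta\ge1$, at most $400\,\theta k$ indices have $s(q^j)^2<\theta d_j^2$.

**Proof:** Every $d_j$ is measured with the same weights, those of the span of the whole list. Take the vectors $a_i$ of (3) for this span, and write $q^j_i=c_j\cdot a_i$. Then $d_j$ is the Euclidean distance from $c_j$ to the span of the other $c_l$.

Let $J$ be the set of indices to be counted, and assume $t=|J|\ge1$. Since $d_j>0$ on $J$, the vectors $c_j$ with $j\in J$ form a basis of a $t$-dimensional space $U$. The dual basis of $U$ satisfies $\|c_j^*\|\le1/d_j$.

Draw $x$ and $f$ from Lemma 2, with $S=I$, and put $h=P_Uf$. Then
$$h=\sum_{j\in J}(2q^j\cdot x-q^j\cdot\mathbf 1)\,c_j^*,\qquad\mathbb E\,h\cdot g=\sqrt{2/\pi}\;t,\qquad\mathbb E\|h\|^2\le t.$$
Given estimates $y_j$ of $q^j\cdot x$, define $\hat h$ by substituting them into this sum. Then
$$\hat h-h=2N\xi,\qquad\xi_j=(y_j-q^j\cdot x)/d_j,$$
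where $N$ has columns $d_jc_j^*$. The squared singular values of $N$ sum to at most $t$. For $0<\eta<1$, let $Z_\eta\subseteq U$ be spanned by the left singular vectors whose squared singular values exceed $1/\eta$. Then
$$\dim Z_\eta\le\eta t,\qquad\|(I-P_{Z_\eta})N\|_{\mathrm{op}}\le\eta^{-1/2}.\tag{5}$$

*Part (b).* Let $P=P_U-P_{Z_{1/2}}$, a projection of rank at least $t/2$. Unbiasedness, Lemma 2 and (5) give
$$\mathbb E\,(P\hat h)\cdot g\ge\sqrt{2/\pi}\;t/2,\qquad\mathbb E\|P\hat h\|^2\le t+8\theta t\le9\theta t.$$
By (1), $t\le126\pi\theta k\le400\theta k$.

*Part (a).* Fix $\eta=1/400$. Let $y_j$ be the median of the estimates of $R$ independent copies of the synopsis. Here $R$ is an odd absolute constant, chosen so that $y_j$ misses the accuracy $\Delta(q^j)$ with probability at most $\eta^3$. Let $J_0$ be the set of indices that miss. Then $|\xi_j|\le\eta$ outside $J_0$.

The event $|J_0|>\eta t$ has probability at most $\eta^2$. Since $\mathbb E\|P_Ug\|^4\le3t^2$, Hölder's inequality bounds its contribution to $\mathbb E\,h\cdot g$ by
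$$\sqrt t\,(3t^2)^{1/4}(\eta^2)^{1/4}\le2\sqrt\eta\,t.\tag{6}$$

We next show that, outside this event, $h$ is close to one of a few small subspaces. Put $D=Rk+1$. We may assume $t\ge D$.

Fix the seeds and the $Rk$ stored bits. Which copy supplies each median is determined by at most $R^2t$ affine inequalities in the $Rk$ coefficients. These have VC dimension at most $D$, so by Sauer's lemma they have at most $(eR^2t/D)^D$ truth patterns. Within one pattern, $\hat h$ is affine in the coefficients, and so lies in a fixed subspace $L_0\subseteq U$ of dimension at most $D$.

For fixed seeds, let $\mathcal L$ consist of the spaces
$$L=L_0+Z_\eta+\mathrm{span}\{c_j^*:j\in J'\},$$
over all bit strings, patterns and sets $J'\subseteq J$ with $|J'|\le\eta t$. Each has dimension at most $D+2\eta t$, and
$$|\mathcal L|\le2^{Rk}\,(eR^2t/D)^D\,(e/\eta)^{\eta t}.$$
Since $4\eta\ln(e/\eta)+4\eta<0.08$, Lemma 3 gives
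$$\mathbb E\max_{L\in\mathcal L}\|P_Lg\|^2\le(0.08+\varphi)\,t,\qquad\varphi=\frac Dt\Big(5+4\ln\frac{eR^2t}D\Big).$$

Suppose $|J_0|\le\eta t$. Take the space $L$ given by the actual bits and pattern, with $J'=J_0$. From $h=\hat h-2N\xi$ and (5), we get $\mathrm{dist}(h,L)\le2\eta^{-1/2}\cdot\eta\sqrt t$. Hence
$$h\cdot g\le\|h\|\max_{L\in\mathcal L}\|P_Lg\|+2\sqrt{\eta t}\,\|P_Ug\|.$$
Take expectations, add (6), and divide by $t$ to obtain
$$\sqrt{2/\pi}\le\sqrt{0.08+\varphi}+0.2.$$
This forces $\varphi>1/4$. But $\varphi\to0$ as $t/D\to\infty$, so $t/k$ is bounded by an absolute constant. ■

### 6.5 Putting It All Together

> 1. Evaluate the $K$ logged queries, and let $F$ be their span.
> 2. Compute $\tilde\lambda$ with $\lambda(F)\le\tilde\lambda\le2\lambda(F)$.
> 3. Draw a sample by Lemma 1, with $p_i=\tilde\lambda_i+K/n$ and the subspace $F+\mathbf 1$.
>
> **Figure 1. Algorithm LOGSAMP**

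**Theorem 2:** LOGSAMP runs in time $n\cdot\mathrm{poly}(K,\log n)$ and returns an unbiased, nonnegative sample of at most $7K+8$ records. The sample is exact on the log. On every query, its variance is at most three times that of $K$ uniform draws with replacement.

Moreover, fix any workload and any synopsis of size $k$. Draw the log and a fresh query $q^0$ independently from the workload.

(a) If the synopsis has accuracy $\Delta$, then
$$\Pr\big[\mathrm{err}(q^0)>2400\,\Delta(q^0)\big]\le\frac{C_0k}{K+1}.$$

(b) If the synopsis is unbiased, then for every $\theta\ge1$,
$$\Pr\big[\mathrm{err}(q^0)>s(q^0)/\sqrt\theta\,\big]\le\frac{14400\,\theta k}{K+1}.$$

**Proof:** The size and running time follow from Lemma 1, since $\sum p_i\le3K$ and $\dim(F+\mathbf 1)\le K+1$. The sample is exact on $\mathbf 1$, so we may subtract from $q$ its mean $\bar q$. This bounds the variance by $3(n/K)\sum(q_i-\bar q)^2$, as claimed.

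Define $d_0,\dots,d_K$ as in Lemma 6 for the list $q^0,\dots,q^K$. Lemma 5 gives $\mathrm{err}(q^0)\le6d_0$. The event in (a) therefore implies $d_0>400\Delta(q^0)$. At most $C_0k$ of the $K+1$ indices have this property, and by symmetry each index is equally likely to have it. This proves (a). Part (b) follows in the same way from Lemma 6(b), with $36\theta$ in place of $\theta$. ■

In particular, suppose some size-$k$ synopsis guarantees relative error $\varepsilon$ on the queries of a nonnegative workload. Then $O(k/\delta)$ logged queries give mean relative error $O(\varepsilon)$ on all but an expected fraction $\delta$ of that workload. We never need to find the synopsis.

## 7 EXTENSIONS FOR MORE GENERAL WORKLOADS

### 7.1 Drifting Workloads

We now drop the assumption that queries come from a distribution. A volume argument replaces symmetry. For a linearly independent list $J$ of queries, let $\Phi(J)$ be the logarithm of its Gram determinant in the norm $\|\cdot\|_{\lambda(\mathrm{span}\,J)}$. Put $\Phi(\emptyset)=0$.

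**Lemma 7:** If $d=d(q\mid\mathrm{span}\,J)>0$, then
$$2\ln d-1\le\Phi(J\cup\{q\})-\Phi(J)\le2\ln d.$$

**Proof:** Let $\lambda'$ and $\lambda$ be the weights before and after adding $q$. Take the vectors $a_i$ of (3) for $\mathrm{span}\,J$, and consider only records with $\lambda_i'>0$. Put $y_i=\lambda_i'/\lambda_i$, which is at most 1 by Lemma 4. Changing the weights multiplies the Gram determinant of $J$ by
$$G=\det\sum_i y_i\,\frac{a_ia_i^T}{\lambda_i'}\le1.$$
Appending $q$ then multiplies it by $d^2$.

We bound $G$ from below by an argument of Ball [3]. By Cauchy–Binet, $G=\mathbb E\prod_{i\in A}y_i$, where a set $A$ of $|J|$ records has probability $\det\sum_{i\in A}a_ia_i^T/\lambda_i'$. By (3), these probabilities sum to 1, and
$$\Pr[i\notin A]=\det(I-a_ia_i^T/\lambda_i')=1-\lambda_i'.$$
Jensen's inequality now gives $\ln G\ge\sum\lambda_i'\ln y_i\ge-\sum(\lambda_i-\lambda_i')\ge-1$. ■

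**Theorem 3:** Let $q^1,\dots,q^K$ be any fixed sequence. Answer $q^t$ by LOGSAMP, using any log that contains $q^1,\dots,q^{t-1}$. For every size-$k$ synopsis with accuracy $\Delta$ and every $0<\varepsilon<1$, all but at most $2C_0k\ln(1/\varepsilon)$ of the queries satisfy
$$\mathrm{err}(q^t)\le7200\,\max\{\Delta(q^t),\ \varepsilon\|q^t\|_1\}.$$

The hypothesis holds for every $K$ consecutive queries of a longer sequence if the log is a sliding window of length $K$. For a nonnegative query, $\|q\|_1$ is its answer.

**Proof:** Discard zero queries. Rescale each remaining query, together with its estimate, so that the maximum above equals 1. The synopsis then has accuracy 1 on each query, and $\|q^t\|_1\le1/\varepsilon$.

For the analysis only, maintain a list $J$, initially empty. If $d(q^t\mid\mathrm{span}\,J)>1200$, insert $q^t$. After an insertion, repeatedly delete any member whose novelty with respect to the other members is at most 400. The list remains linearly independent.

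If $q^t$ is not inserted, its novelty with respect to the log is at most 1200, because the log contains $J$. Lemma 5 then gives $\mathrm{err}(q^t)\le7200$. It remains to count the insertions.

Consider the potential $\Phi(J)-2|J|\ln400$, which starts at zero. By Lemma 7, an insertion raises it by at least $2\ln3-1>1$, and a deletion does not lower it. At the end, every member has novelty above 400, so $|J|\le C_0k$ by Lemma 6(a). Hadamard's inequality and (4) give $\Phi(J)\le2|J|\ln(1/\varepsilon)$. Hence there were at most $2C_0k\ln(1/\varepsilon)$ insertions. ■

### 7.2 GROUP BY and JOIN Queries

Following [7], we spread the weight of a GROUP BY query equally over its groups. Keeping one uniformly random group from each logged query gives independent draws from the resulting workload, so Theorem 2 applies. A star query with foreign-key joins is a vector over the fact table, provided the dimension tables are retained. All three theorems apply to such queries.

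### 7.3 Squared Error

Theorems 2 and 3 also hold for root mean squared error, within a further factor of 4, if we report the median of five independent samples built from the same log. To see this, let $a=\mathrm{err}(q)$. The median errs by more than $u$ only if three of the samples do, which has probability at most $10(a/u)^3$. Its mean squared error is therefore at most
$$\int_0^\infty2u\min\{1,10(a/u)^3\}\,du=3\cdot10^{2/3}a^2\le16a^2.$$
The median need not be unbiased.

## 8 OPTIMALITY OF THE BOUNDS

We now show that no other sampling rule, biased or not, has a smaller order of exceptions. Let $\delta_i$ be the query that counts record $i$ alone.

**Theorem 4:** Fix constants $A,B\ge1$ and a table with $n\ge4AK$ records. Consider any rule that maps a log of at most $K$ queries to a sample of at most $AK$ records.

(a) For $k\le K$, some workload is answered exactly by a size-$k$ synopsis, while $\Pr[\mathrm{err}(q^0)>0]\ge k/(8K)$.

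(b) Let $\varepsilon\le1/(8B+1)$ and $K\ge k\ln(1/\varepsilon)$, and apply the rule to the preceding queries at each step. For some sequence of at most $K$ queries and some size-$k$ synopsis, $\Omega_B(k\ln(1/\varepsilon))$ queries have $\mathrm{err}(q)>B\max\{\Delta(q),\varepsilon\|q\|_1\}$.

**Proof:** (a) Choose records $i_1,\dots,i_k$ independently and uniformly. The workload asks each $\delta_{i_l}$ with probability $1/(2K)$, and otherwise asks the zero query. Storing $k$ bits answers it exactly.

With probability at least $k/(4K)$, the fresh query uses an index $l$ that is absent from the log. Its record is then uniform and independent of the log. Zero error on $\delta_i$ requires $w_i=1$ almost surely, which holds for at most $n/4$ records. The claimed bound thus holds on average over the choice of records, and so for some choice.

(b) Put $M=8B+1$ and $L=\lfloor\ln(1/\varepsilon)/\ln M\rfloor$. Starting from the zero query, let
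$$q^t=M(q^{t-1}+b_t\delta_{i_t}),\qquad t=1,\dots,L,$$
with independent uniform bits $b_t$ and records $i_t$. Then $\|q^t\|_1\le2/\varepsilon$ and $\|M^{t-L}q^L-q^t\|_1\le2$. The single coefficient $q^L\cdot x$ therefore gives accuracy 2 on all these queries, and the maximum in the statement equals 2.

The sample used at step $t$ is independent of $(b_t,i_t)$. With probability at least $1/2$, record $i_t$ has inclusion probability at most $1/2$. In that case the errors for $b_t=0$ and $b_t=1$ sum to at least $M\,\mathbb E|w_{i_t}-1|\ge M/2$. So $\mathrm{err}(q^t)\ge M/4>2B$ with probability at least $1/4$.

Concatenate $k$ independent sequences of this kind, storing one coefficient for each. Some outcome has at least $kL/4$ exceptions. ■

Finally, Theorem 1 does not extend to biased synopses. Let the workload be uniform on $\{0,1\}^n$. The estimate $\sum x_i/2$ has MSE at most $n/4$ on every sub-table. A fixed vector $w$ has MSE
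$$\tfrac14\Big(\|w-\mathbf 1\|^2+\big(\textstyle\sum w_i-n\big)^2\Big)$$
on the full table. If $w$ has $K\le n/16$ records, then either $\sum w_i\le n/2$ or $\|w\|\ge n/(2\sqrt K)$. In both cases its MSE is at least $n^2/(64K)$. Thus a biased synopsis can beat all samples on average, although by Theorem 2 it can rarely beat them by a large factor in what it guarantees for individual queries.

## 9 SUMMARY

We have presented one rule for workload-aware sampling of SUM and COUNT queries: allocate by the Lewis weights of the log, and balance the sample on the logged queries. It competes, query by query and within a constant factor, with every small synopsis whose guarantee holds on all sub-tables. Its rate of exceptions is optimal both for independent queries and for arbitrary fixed sequences. For known workloads, the optimal error of unbiased synopses reduces, up to constants in error and size, to fitting a subspace to the records.
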